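# Bounding the Number of Auxiliary Variables in Ozarow-Type Converses for Gaussian Multiple Descriptions with Individual and Central Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kleijn and Østergaard bounded the rate region of the Gaussian $L$-description problem with individual and central receivers by means of $L-1$ auxiliary random variables. We determine how far this number can be reduced. The converses considered may use arbitrary memoryless auxiliary variables, the Shannon inequalities for the descriptions given these variables, and every valid inequality that involves a single group of descriptions. In this class $L-1$ is optimal, already for a scalar source. With one variable fewer, the provable fraction of the excess weighted sum rate can be arbitrarily small. We also find the order of the loss with $k$ variables when the distortion matrices are proportional to the source covariance. In that case $k$ fixed Gaussian variables determine the optimal central distortion within a factor $\exp(45/k^2)$, for any number of descriptions and all rates. An example with $2k+1$ descriptions shows that no converse in the class improves the order $k^{-2}$.

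**Index Terms.** Multiple description coding, rate region, auxiliary random variable, entropy power inequality, polymatroid.

## I. Introduction

A multiple description code represents a source by $L$ messages, and the quality of the reconstruction depends on which messages arrive. Tight converses for the Gaussian problem rest on one device. A noisy copy of the source, seen by neither encoder nor decoder, is added to the probability space, and the entropies of the descriptions are compared given this *auxiliary variable*.

Ozarow [3] used one such variable to prove that the El Gamal–Cover scheme [2] is optimal for two descriptions. For $L$ descriptions with individual and central receivers, Wang and Viswanath [5] showed that one variable still gives the sum rate, even for vector sources. Chen [6] obtained the whole scalar rate region with $L$ variables. Zhang, Kleijn and Østergaard [1] used at most $L-1$ variables, matched to the weights of a supporting hyperplane. Their bound holds for vector sources and is tight for scalar ones. Several auxiliary variables also appear in the approximation results of Tian, Mohajer and Diggavi [7] and in the tree-structured sum rate of Xu, Chen and Wang [8]. Auxiliary receivers [9] play a similar role in channel coding, where adding one can strictly improve a given bound [10].

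These works show that certain numbers of variables suffice. They leave open whether fewer would do, given a non-Gaussian choice, a different use of the chain rule, or a stronger entropy power inequality. We know of no earlier lower bound on this number that grows with $L$.

The first contribution of this work is that the count $L-1$ in [1] cannot be lowered by any of these means. We define the best outer bound that $k$ auxiliary variables can give, and construct points that satisfy it but are not achievable. Exhibiting a polymatroid to show the limits of a proof method is a familiar idea, used for example by Csirmaz [11] in secret sharing. Here the polymatroids must also respect all extremal inequalities for the Gaussian source, known or unknown.

The second contribution is the order of the trade-off between the number of variables and the accuracy. For distortion matrices proportional to the source covariance, the worst-case loss with $k$ variables, over all $L$, is $\Theta(k^{-2})$.

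Our notation is as follows. We write $[l]=\{1,\dots,l\}$, and $\mathbf 1$ is an all-one vector. The principal submatrix of $K$ on an index set $S$ is $K_S$, and $u_S=(u_l)_{l\in S}$. The error covariance of the conditional-mean estimate of $x$ from $y$ is $\mathrm{Cov}[x|y]$. Logarithms are natural.

## II. Problem Formulation and Main Results

We first state the coding problem and the known inner bound. We then define the class of converses and present the results.

### A. Problem Formulation

The source is i.i.d. with marginal $x\sim\mathcal N(0,I_N)$, where $N\ge1$ is arbitrary. The descriptions $C_1,\dots,C_L$, $L\ge2$, are functions of $x^n$, and $C_l$ takes at most $e^{nNR_l}$ values. The time-averaged error covariance must be at most $d_lI_N$ given $C_l$, and at most $d_0I_N$ given all descriptions, where $0<d_l<1$ for $l\in[L]$. After whitening, this is the problem of [1] with distortion matrices proportional to the source covariance. A lower bound on the number of auxiliary variables in this case is also one for the general problem.

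The rate region $\mathcal R$ consists of the vectors $R$ for which the rate and distortion constraints can be met to within any positive tolerance. It is closed and convex. Put

$$q_l=\frac1{d_l}-1,\qquad Q=\sum_{l=1}^Lq_l,\qquad r_l=\tfrac12\log(1+q_l),\qquad \rho_l=R_l-r_l .$$

Thus $r_l$ is the single-description rate and $\rho_l$ is the *excess rate*. We also put $q_0=1/d_0-1$.

### B. Gaussian Description Scheme

Let $K$ be a symmetric $L\times L$ matrix with $K_{ll}=1/q_l$. Define the affine functions

$$D_S(t)=\det(K_S+t\mathbf 1\mathbf 1^{\mathsf T})\prod_{l\in S}q_l,\qquad F_S(t)=D_S(t)\prod_{l\in S}e^{2\rho_l},$$

with $D_\emptyset=1$. If $K\succ0$, then $D_S(t)=D_S(0)(1+p(S)t)$, where $p(S)=\mathbf 1^{\mathsf T}K_S^{-1}\mathbf 1$.

The next lemma is the inner bound of [4] for the test channel $u_l=x+w_l$, $w\sim\mathcal N(0,K)$, on each source component. Any surplus in the sum rate is spent on a central refinement layer.

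**Lemma 2.1 ([4]).** *If $K\succ0$ and $F_S(0)\ge1$ for all $S\subseteq[L]$, then $R$ is achievable with side distortions $d_1,\dots,d_L$ and central distortion $1/F_{[L]}(1)$.*

Following [1], we call $K$ *layered* with levels $a_1\le\dots\le a_L$ if $K_{il}=-a_l$ for $i<l$. Expanding a bordered determinant and using Jacobi's formula gives, for $l>\max S$,

$$D_{S\cup\{l\}}(t)=D_S(t)(1+q_lt)-q_lD_S'\,(t-a_l)^2. \tag{1}$$

Hence $D_{S\cup\{l\}}$ is the tangent line of $D_S(t)(1+q_lt)$ at $a_l$. If also $K\succ0$, put $p_l=p([l])$, $p_0=0$, and

$$\gamma_l=\frac{D_{[l-1]}(0)}{D_{[l]}(0)}=\frac1{1-p_{l-1}q_la_l^2}.$$

Then (1) yields

$$\gamma_l(1+p_{l-1}t)(1+q_lt)=1+p_lt+\gamma_lp_{l-1}q_l(t-a_l)^2, \tag{2}$$

$$p_l=\gamma_l\,(p_{l-1}+q_l+2p_{l-1}q_la_l). \tag{3}$$

### C. Outer Bounds with $k$ Auxiliary Variables

Let $\mathcal Y=(y_1,\dots,y_k)$ be any random variables on standard Borel spaces, jointly distributed with $x$ and repeated i.i.d. with it. Let $y_0$ be a constant.

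An *observer* is a finite-valued random variable $V$ that is independent of the auxiliary sequences given $x^n$, for some $n$. Let $\Gamma(\mathcal Y)$ be the closure of the set of vectors $(d,g_0,\dots,g_k)$ for which some observer satisfies

$$\frac1n\sum_{i=1}^n\mathrm{Cov}[x[i]\,|\,V]\preceq dI_N,\qquad g_j=\frac{2}{nN}I(x^n;V\,|\,y_j^n),\quad 0\le j\le k .$$

**Definition 2.2.** A rate vector $R$ is *$\mathcal Y$-admissible* if there are set functions $d,g_0,\dots,g_k$ on the subsets of $[L]$ with the following properties.

1. $g_0(\{l\})\le2R_l$ and $d(\{l\})\le d_l$ for $l\in[L]$. Moreover $d([L])\le d_0$, and $d$ is nonincreasing.
2. Each $g_j$ is nondecreasing and submodular, with $g_j(\emptyset)=0$.
3. $g_j-g_i$ is nondecreasing whenever $x-y_i-y_j$ is a Markov chain.
4. $(d(S),g_0(S),\dots,g_k(S))\in\Gamma(\mathcal Y)$ for every $S$.

Let $\mathcal R_k$ be the set of vectors that are $\mathcal Y$-admissible for *every* family $\mathcal Y$ of $k$ variables.

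For a code, take $g_j(S)=\frac2{nN}H(C_S|y_j^n)$ and let $d(S)$ be the largest eigenvalue of the averaged error covariance given $C_S$. Passing to a subsequential limit shows that $\mathcal R\subseteq\mathcal R_k$.

Property 4 imposes, on each group $C_S$, every inequality among these quantities that holds for all observers. It covers the maximum-entropy bound, the worst additive noise lemma, the entropy power inequalities and [1, Lemma 3.1]. When the auxiliary variables form a Markov chain, Properties 2–4 contain all Shannon inequalities among the descriptions, $x^n$ and the $y_j^n$. Otherwise, a tuple of auxiliary variables on which a proof conditions is counted as a variable of its own.

The converses of [1], [3] and [5] belong to this class. Non-Shannon inequalities that link several groups of descriptions are not included.

### D. The Number of Variables for the Exact Region

**Theorem 2.3.** *Let $L\ge2$ and $N\ge1$. In the setting of Section II-A, $\mathcal R_{L-1}=\mathcal R$. On the other hand, for every $\lambda>1$ there are distortions $d_0,\dots,d_L$ and a vector $\rho\ge0$ such that*

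$$r+\rho\in\mathcal R_{L-2}\qquad\text{and}\qquad r+\lambda\rho\notin\mathcal R .$$

*Proof.* See Section V. ∎

The first assertion is essentially the scalar theorem of [1], and the second is new. Separating $r+\lambda\rho$ from $\mathcal R$ gives weights $\beta_l\ge0$ with

$$\inf_{R\in\mathcal R_{L-2}}\sum_l\beta_l(R_l-r_l)<\frac1\lambda\,\inf_{R\in\mathcal R}\sum_l\beta_l(R_l-r_l).$$

A small perturbation makes the weights positive. So the removal of one variable can cost almost everything that the converse adds to the trivial bounds $R_l\ge r_l$.

### E. The Accuracy of $k$ Variables

A *Gaussian variable of level* $a\in(0,1)$ is $y=x+z$, where $z$ is independent white Gaussian noise and $\mathrm{Cov}[x|y]=aI_N$. Level $1$ means $y_0$, and level $0$ means $x$.

**Theorem 2.4.** *In the setting of Section II-A, let $k\ge1$ and let $\mathcal Y$ consist of the Gaussian variables of levels*

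$$\min\Big\{1,\ \frac2Q\tan^2\frac{(2j-1)\pi}{4k}\Big\},\qquad j=1,\dots,k. \tag{4}$$

*If $R$ is $\mathcal Y$-admissible with central distortion $d_0$, then $R$ is achievable with the same side distortions and central distortion $d_0\exp(45/k^2)$.*

*Proof.* See Section III. ∎

The levels (4) depend neither on the rates nor on any weights, and the factor does not depend on $L$ or $N$.

**Theorem 2.5.** *Let $N\ge1$ and $0\le k\le L-2$. There are distortions $d_0,\dots,d_L$ and a vector $R\in\mathcal R_k$ such that every central distortion achievable at rates $R$, with these side distortions, is at least*

$$d_0\exp\Big(10^{-5}\,\frac{(L-1-k)^2}{(L-1)^4}\Big).$$

*Proof.* See Section VI. ∎

For $L=2k+1$ the exponent is $10^{-5}/(16k^2)$. Hence $\Theta(\epsilon^{-1/2})$ auxiliary variables are necessary and sufficient, in this class, to determine the central distortion within a factor $1+\epsilon$ for all $L$.

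**Remark 2.6.** Theorem 2.5 also has a consequence that does not refer to a proof method. For $N=1$, [1] derives every supporting inequality of $\mathcal R$ whose weights are positive and take at most $k$ distinct values from at most $k$ variables. The vector $R$ of Theorem 2.5 satisfies all these inequalities, so they cannot describe the region more accurately than the theorem allows.

## III. Proof of Theorem 2.4

We first put the known scalar region [1], [6] in a form without weights. We then round its levels to the grid (4).

Consider an observer with distortion at most $d=1/(1+q)$. Let $\Phi(a)=\exp\big(\frac2{nN}I(x^n;V|y^n)\big)$, where $y$ is Gaussian of level $a\in(0,1]$. Then

$$1+qa\le\Phi(a)\le\Phi(1)\frac{1+qa}{1+q},\qquad \frac{\Phi(a)-1}{a}\ \text{ is nonincreasing in } a. \tag{5}$$

To see this, let $E(s)$ be the conditional entropy power, given $V$, of $x^n$ plus white Gaussian noise of variance $s=a/(1-a)$. We have $\Phi(1)=1/E(0)$ and

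$$\Phi(a)=\frac{E(s)}{(1+s)E(0)},\qquad\frac{\Phi(a)-1}a=\frac{E(s)-E(0)}{sE(0)}-1 .$$

Now (5) follows from three facts: the maximum-entropy bound $E(s)\le d+s$, the entropy power inequality $E(s)\ge E(0)+s$, and Costa's concavity of $E$ [12]. Concavity survives the conditioning because a weighted geometric mean of nonnegative concave functions is concave.

The inequalities (5) extend to the closure $\Gamma(\mathcal Y)$. In particular, every admissible vector has $\rho\ge0$.

Given $a\in(0,1]^L$, relabel the descriptions so that $a_1\le\dots\le a_L$. Put $\phi_l(t)=e^{2\rho_l}(1+q_lt)$ and define

$$\pi_0=0,\qquad1+\pi_la_l=(1+\pi_{l-1}a_l)\,\phi_l(a_l),\qquad B(a)=\pi_L. \tag{6}$$

Across a set of equal levels, the recursion depends only on the product of the $\phi_l$. Thus $B$ is well defined and continuous.

**Lemma 3.1.** *If $R$ is admissible for a family containing the Gaussian variables of all levels $a_l<1$, then $q_0\le B(a)$.*

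*Proof.* Let $\Phi_S(a)=e^{g_j(S)}$, where $y_j$ has level $a$. By submodularity, (5) and induction,

$$\Phi_{[l]}(a_l)\le\Phi_{[l-1]}(a_l)\,\Phi_{\{l\}}(a_l)\le(1+\pi_{l-1}a_l)\phi_l(a_l)=1+\pi_la_l .$$

Finally, $\Phi_{[L]}(a_L)\ge1+q_0a_L$ by (5). ∎

A *block* is a maximal set of descriptions with a common level.

**Lemma 3.2.** *Suppose all $\rho_l>0$. Then $B$ has a minimizer $a$, which we sort. Its layered matrix is positive definite, $F_S(0)\ge1$ for all $S$, and $F_{[L]}(1)=1+B(a)$. Moreover $F_{[l]}(0)=1$ whenever $l$ ends a block of level below $1$, and $a_1=a_2$.*

*Proof.* A minimizer exists because $B(a)\ge\pi_1\ge(e^{2\rho_1}-1)/a_1$.

Let $W$ be a block of level $\alpha$, and let $P$ be the union of the earlier blocks. Assume inductively that $F_P(t)=1+\pi_{|P|}t$. For $S\subseteq W$, put

$$\Psi_S(t)=\frac1t\Big(F_P(t)\prod_{l\in S}\phi_l(t)-1\Big).$$

By (1), $F_{P\cup S}$ is the tangent line of $F_P\prod_{l\in S}\phi_l$ at $\alpha$. Therefore

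$$\Psi_S'(\alpha)=\frac{1-F_{P\cup S}(0)}{\alpha^2}.$$

Lower the levels of $S$ to a value $t$ slightly below $\alpha$. Then $B$ becomes a fixed, strictly increasing function of $\Psi_S(t)$. Minimality gives $\Psi_S'(\alpha)\le0$, that is, $F_{P\cup S}(0)\ge1$.

If $\alpha<1$, the whole block may also be raised, so $F_{P\cup W}(0)=1$. Comparing values at $\alpha$ gives $F_{P\cup W}(t)=1+\pi_{|P\cup W|}t$, which continues the induction. If $\alpha=1$, the block is the last one and we evaluate the tangent at $1$. In both cases we end with $F_{[L]}(1)=1+B(a)$.

All leading principal minors are now positive, so $K\succ0$ and $\log F_S(0)$ is submodular. For an arbitrary $S$, summing over the blocks gives

$$\log F_S(0)\ge\sum_W\big(\log F_{P\cup(S\cap W)}(0)-\log F_P(0)\big)\ge0 .$$

Finally, $a_1<a_2$ would force $e^{2\rho_1}=F_{\{1\}}(0)=1$, which is false. ∎

By Lemmas 2.1, 3.1 and 3.2, the least achievable central distortion is $1/(1+\min B)$ when all $\rho_l>0$.

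We now prove the theorem. Raising the rates preserves admissibility and the rate region is closed, so we may assume all $\rho_l>0$. Let $a$ be the minimizer of Lemma 3.2.

**Step 1 (cost of rounding).** Let $b_l\in(0,1]$ be a nondecreasing function of $a_l$, with $b_l=1$ if $a_l=1$. Put

$$\chi_l=\frac{(b_l-a_l)^2}{b_l},\qquad\omega_l=\frac{p_{l-1}q_l}{p_{l-1}+q_l+2p_{l-1}q_la_l}\le q_l .$$

Let $\tilde\pi_l$ solve (6) with levels $b_l$ and with $\gamma_l$ in place of $e^{2\rho_l}$. By Lemma 3.2, the products of $\gamma_l$ and of $e^{2\rho_l}$ agree on every block of level below $1$. On a block of level $1$ they differ by the factor $F_{[L]}(0)$. Hence

$$1+B(b)=F_{[L]}(0)(1+\tilde\pi_L),\qquad1+B(a)=F_{[L]}(0)(1+p_L).$$

From (2),

$$\tilde\pi_l-p_l=\gamma_l\big[(1+q_lb_l)(\tilde\pi_{l-1}-p_{l-1})+p_{l-1}q_l\chi_l\big].$$

Thus $\Delta_l=\tilde\pi_l/p_l-1$ is nonnegative, and $\Delta_1=0$. Divide by (3) and use $b_l\le2a_l+\chi_l$. This gives $1+\Delta_l\le(1+\Delta_{l-1})(1+\omega_l\chi_l)$, and so

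$$\log\frac{1+B(b)}{1+B(a)}\le\sum_l\omega_l\chi_l. \tag{7}$$

**Step 2 (two moments).** Clearly $\sum_l\omega_l\le Q$. We claim that $\sum_l\omega_la_l^2\le4/Q$. By (3),

$$\omega_la_l^2+\frac1{p_l}=\frac1{p_{l-1}+q_l+2p_{l-1}q_la_l}\le\frac1{p_{l-1}+q_l}.$$

In particular $p_l\ge q_1+\dots+q_l$. Let $s$ be the first index with $q_1+\dots+q_s\ge Q/2$. Telescoping gives $\sum_{l\ge s}\omega_la_l^2\le2/Q$.

If $s>1$, put $Q'=\sum_{l<s}q_l<Q/2$ and let $w\sim\mathcal N(0,K)$. The sums $\sum_{l<s}q_lw_l$ and $\sum_{l\ge s}q_lw_l$ have variances at most $Q'$ and $Q-Q'$. Their covariance is at most $-a_sQ'(Q-Q')$. By the Cauchy–Schwarz inequality,

$$\sum_{l<s}\omega_la_l^2\le a_s^2Q'\le\frac1{Q-Q'}\le\frac2Q .$$

This proves the claim. With $\theta=2/Q$ we obtain

$$\sum_l\omega_l\frac{(\theta+a_l)^2}{\theta}\le2\theta Q+\frac{8}{\theta Q}=8. \tag{8}$$

**Step 3 (the grid).** Write $a_l=\theta\tan^2(\alpha/2)$ with $0<\alpha<\pi$, and put $h=\pi/(2k)$. Let $\beta$ be the nearest of $h,3h,\dots,(2k-1)h$ to $\alpha$, with ties broken upward. Take $b_l=\theta\tan^2(\beta/2)$. Since $|\alpha-\beta|\le h$ and $|\cot\beta|\le\cot h$,

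$$\frac{\theta\chi_l}{(\theta+a_l)^2}=\frac{(\cos\alpha-\cos\beta)^2}{\sin^2\beta}\le\big(\sin h+(1-\cos h)\cot h\big)^2\le\frac{9h^2}4 .$$

Replace $b_l$ by $1$ if $b_l>1$ or $a_l=1$. This keeps the rounding monotone and does not increase $\chi_l$.

By (8), the right side of (7) is at most $18h^2<45/k^2$. Lemma 3.1 gives $1/d_0\le1+B(b)$, and the central distortion $1/(1+B(a))$ is achievable. The theorem follows. ∎

## IV. Construction of Admissible Rate Vectors

Both lower bounds start from a Gaussian scheme and credit it with rate that does not exist. An amount $\delta_l/2$ is added to a group of descriptions whenever the group contains both $1$ and $l$. We show that this goes undetected if the two descriptions remain sufficiently dependent given each auxiliary variable.

A *test channel* is a family of random vectors $u_1,\dots,u_L$, jointly Gaussian with a scalar source and nonsingular given it. We apply it independently to the $N$ components of $x$, and independently of $\mathcal Y$ given $x$. Define $\mathrm{snr}(T)$ by $\mathrm{Cov}[x|u_T]=(1+\mathrm{snr}(T))^{-1}I_N$. Write $\bar h=\frac2Nh$ and $\bar I=\frac2NI$.

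For $\delta_2,\dots,\delta_L\ge0$ and $T\subseteq[L]$, put

$$c(T)=\bar h(u_T|x)+\sum_{l\in T}\big(2R_l-\bar h(u_l)\big)+1_{\{1\in T\}}\sum_{l\in T\setminus\{1\}}\delta_l. \tag{9}$$

**Lemma 4.1.** *Suppose that $\mathrm{snr}(\{l\})=q_l$ for all $l\in[L]$, and that*

*(a) $c\ge0$, and $c$ is nondecreasing on the subsets of $\{2,\dots,L\}$;*

*(b) $\delta_l\le\bar I(u_1;u_l|u_S,y_j)$ for all $l\ge2$, $S\subseteq[L]\setminus\{1,l\}$ and $0\le j\le k$.*

*Then $R$ is $\mathcal Y$-admissible whenever $1/d_0\le e^{c([L])}(1+\mathrm{snr}([L]))$.*

*Proof.* Let $u_0$ be a multiple of $x$ plus fresh white Gaussian noise, scaled so that $\bar I(x;u_0|u_{[L]})=c([L])$. Put $\top=\{0,1,\dots,L\}$. Then $1+\mathrm{snr}(\top)\ge1/d_0$.

The family $\mathcal L=2^{[L]}\cup\{\top\}$ is closed under unions and intersections. Set $c(\top)=0$ and define

$$f_j(T)=\bar I(x;u_T|y_j)+c(T),\qquad g_j(S)=\min_{T\in\mathcal L,\ T\supseteq S}f_j(T).$$

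Let $d(S)=1/(1+\mathrm{snr}(S))$ for $S\ne[L]$, and $d([L])=1/(1+\mathrm{snr}(\top))$. We verify Definition 2.2.

*Property 1.* We have $g_0(\{l\})\le f_0(\{l\})=2R_l$. The conditions on $d$ are immediate.

*Property 2.* On $2^{[L]}$, the function $f_j$ is (9) with $y_j$ in place of $x$. Its second difference at $S$ in a pair $i<l$ is

$$-\bar I(u_i;u_l|u_S,y_j)+1_{\{i=1\}}\delta_l\le0 .$$

Since $\top$ contains every other set, $f_j$ is submodular on $\mathcal L$. It is nonnegative and vanishes at $\emptyset$. Minimizing over supersets preserves these properties and gives a nondecreasing function.

*Property 3.* If $x-y_i-y_j$, then $(f_j-f_i)(T)=\bar I(u_T;y_i|y_j)$ is nondecreasing in $T$. Let $S\subseteq S'$, let $T$ attain $g_i(S)$, and let $T'$ attain $g_j(S')$. Then

$$\begin{aligned}g_j(S)+g_i(S')&\le f_j(T\cap T')+f_i(T\cup T')\\&\le f_i(T)+f_i(T')+(f_j-f_i)(T\cap T')\le g_i(S)+g_j(S').\end{aligned}$$

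*Property 4.* Fix $S\ne[L]$. We use Lemma A.1 of Appendix A, which requires additive weights. Start from $\nu_l=2R_l-\bar h(u_l)$ for $l\in[L]$. For each $l\ge2$, add $\delta_l$ to $\nu_1$ if $l\in S$, and to $\nu_l$ otherwise. Choose $\nu_0$ so that $\sum_{l\in\top}\nu_l=-\bar h(u_\top|x)$.

For $T\supseteq S$, compare $\bar h(u_T|y_j)+\sum_{l\in T}\nu_l$ with $f_j(T)$. They are equal if $1\in T$ or $T=S$. In the remaining case both are at least $f_j(S)$, by (a) and $\delta_l\ge0$. So both have minimum $g_j(S)$. The same argument with $x$ in place of $y_j$ gives the minimum $c(\top)=0$. Lemma A.1 now yields Property 4 for $S$.

For $S=[L]$, we have $\bar I(x;u_0|u_{[L]},y_j)\le\bar I(x;u_0|u_{[L]})=c([L])$, because the noise of $u_0$ is independent of everything else. Hence $g_j([L])=f_j(\top)$, and we apply Lemma A.1 to $\top$. ∎

The next lemma reduces condition (b) to Gaussian auxiliary variables. It is an application of the single-crossing property of the mean-square error [14].

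**Lemma 4.2.** *For every auxiliary variable $y$ there is a number $t(y)\in[0,1]$, with $t(y_0)=1$, that has the following property. If $\mathrm{snr}(\{1\})\ge1\ge\mathrm{snr}(\{2,\dots,L\})$, then for all $l\ge2$ and $S\subseteq[L]\setminus\{1,l\}$, the quantity $\bar I(u_1;u_l|u_S,y)$ is at least its value for the Gaussian variable of level $t(y)$.*

*Proof.* Let $m(p)$ be the minimum mean-square error per component in estimating $x$ from $y$ and $\sqrt p\,x+z$, where $z$ is independent standard Gaussian noise. As $m(1)\le1/2$, we can define $t=t(y)$ by $m(1)=t/(1+t)$.

Increasing $p$ to $p'$ is equivalent to adding an independent observation of signal-to-noise ratio $p'-p$. Using this observation linearly gives $m(p')\le m(p)/(1+(p'-p)m(p))$. Therefore

$$m(p)\ge\frac t{1+pt}\quad(p\le1),\qquad m(p)\le\frac t{1+pt}\quad(p\ge1).$$

Equality holds throughout for the Gaussian variable of level $t$.

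The I-MMSE identity [13] gives $\bar I(x;u_T|y)=\int_0^{\mathrm{snr}(T)}m(p)\,dp$. Hence

$$\bar I(u_1;u_l|u_S,y)=\bar I(u_1;u_l|u_S,x)+\int_{\mathrm{snr}(S)}^{\mathrm{snr}(S\cup\{l\})}m-\int_{\mathrm{snr}(S\cup\{1\})}^{\mathrm{snr}(S\cup\{1,l\})}m .$$

The first interval lies in $[0,1]$ and the second in $[1,\infty)$, which proves the lemma. ∎

## V. Proof of Theorem 2.3

Let $R\in\mathcal R_{L-1}$, and raise all rates slightly. The minimizer in Lemma 3.2 has at most $L-1$ distinct levels, so $q_0\le\min B$ by Lemma 3.1. The raised vector is therefore achievable, and closedness gives $R\in\mathcal R$.

For the second assertion, put $C=9\lambda L$ and $\alpha_l=C^{2(l-L)-1}$ for $2\le l\le L$. With a small $\eta>0$, choose

$$q_1=1,\quad\rho_1=0,\qquad q_l=\frac{\eta}{\alpha_l},\quad\rho_l=\eta\alpha_l\quad(l\ge2),\qquad q_0=Q+6\lambda L\eta .$$

All $O(\cdot)$ terms below have constants that depend only on $L$ and $\lambda$.

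**The vector $r+\lambda\rho$ is not achievable.** Apply (6) at these rates with levels $(\alpha_2,\alpha_2,\alpha_3,\dots,\alpha_L)$. Then $\pi_1=1$, and for $l\ge2$,

$$\begin{aligned}\pi_l-\pi_{l-1}&=(\phi_l(\alpha_l)-1)(\pi_{l-1}+\alpha_l^{-1})\\&=\eta(1+2\lambda\alpha_l)(1+\alpha_l^{-1})+O(\eta^2)\le q_l+5\lambda\eta+O(\eta^2).\end{aligned}$$

Thus $B<q_0$ for small $\eta$, and Lemma 3.1 excludes the vector.

**The vector $r+\rho$ lies in $\mathcal R_{L-2}$.** Fix any $L-2$ auxiliary variables. The $L-1$ open intervals $(\alpha_l/C,\,C\alpha_l)$ are disjoint and do not contain $1$. So one of them contains none of $t(y_0),\dots,t(y_{L-2})$. Fix its index $l$ and put $A=C\alpha_l/3\le1/3$.

Use the test channel $u_i=x+w_i$ with $\mathrm{Var}(w_i)=1/q_i$. The noises are uncorrelated, except that $\mathbb E[w_1w_l]=-A$. Put

$$\delta_l=-\log(1-q_lA^2)-2\rho_l=q_l\big(A^2-2\alpha_l^2+O(\eta)\big)>0,$$

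and $\delta_i=0$ for $i\ne l$. Then

$$c(T)=2\sum_{i\in T}\rho_i-2\rho_l1_{\{1,l\in T\}},$$

so condition (a) of Lemma 4.1 holds.

For small $\eta$, Lemma 4.2 applies. Given $u_S$ and a Gaussian variable of level $t$, each source component has variance $v=t/(1+t\sum_{i\in S}q_i)=t+O(\eta)$. Hence

$$\bar I(u_1;u_l|u_S,y)=-\log\Big(1-\frac{q_l(v-A)^2}{(1+v)(1+q_lv)}\Big)\ge q_l\Big(\frac{(t-A)^2}{1+t}-O(\eta)\Big).$$

If $t\ge C\alpha_l=3A$, the last fraction is at least $2A^2$. If $t\le\alpha_l/C$, it is at least $A^2-3tA\ge A^2-\alpha_l^2$. So condition (b) holds for small $\eta$, uniformly in $\mathcal Y$.

Finally,

$$\mathrm{snr}([L])=\sum_{i\ne1,l}q_i+\frac{1+q_l+2q_lA}{1-q_lA^2}\ge Q+2q_lA=q_0 .$$

By Lemma 4.1, $r+\rho$ is $\mathcal Y$-admissible. The rates and distortions do not depend on $\mathcal Y$, so $r+\rho\in\mathcal R_{L-2}$. ∎

## VI. Proof of Theorem 2.5

The preceding example uses one neglected level and very weak descriptions. To reach the order $k^{-2}$, we collect a gain from every neglected level while the total strength of descriptions $2,\dots,L$ stays fixed. The difficulty is that conditioning on other descriptions moves the level at which $u_1$ and $u_l$ become independent, possibly onto the level of an auxiliary variable. We prevent this by adding a small common noise to descriptions $2,\dots,L$ and revealing it in description $1$.

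**The test channel.** Put

$$M=L-1,\qquad q=\frac1{10M},\qquad\varepsilon=\frac{M-k}{288M^2},\qquad a_1=\frac12,\quad a_l=\frac12+\frac{l-2}{2M}\quad(l\ge2).$$

Let $K$ be the layered matrix with these levels and diagonal $(1,1/q,\dots,1/q)$. In this section and Appendix B, $D_S$, $p(S)$, $p_l$ and $\gamma_l$ are formed from $K$ and the parameters $(1,q,\dots,q)$.

For $S\subseteq\{2,\dots,L\}$, Gershgorin's theorem gives $K_S\succeq9M\cdot I$. Hence

$$b^{\mathsf T}K_S^{-1}b\le\tfrac19\quad\text{for every vector $b$ with entries in }[-1,1]. \tag{10}$$

In particular $p(S)\le1/9$, and a Schur complement shows that $K\succ0$.

Let $w\sim\mathcal N(0,K)$ and $\xi\sim\mathcal N(0,\varepsilon)$ be independent. On each component, use

$$u_1=(x+w_1,\ \xi),\qquad u_l=x+w_l+\xi\quad(l\ge2).$$

The side distortions are those of this channel, namely $q_1=1$ and $q_l=q/(1+q\varepsilon)$ for $l\ge2$. The hypothesis of Lemma 4.2 holds.

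For $l\ge2$ and $l\notin S$, put $\Lambda_l(S,t)=D_{S\cup\{l\}}(t)/D_S(t)$. This is $q$ times a conditional variance under the covariance $K+t\mathbf 1\mathbf 1^{\mathsf T}$. It is therefore nonincreasing in $S$ and nondecreasing in $t\ge0$. For a Gaussian variable $y$ of level $t$ and $S\subseteq[L]\setminus\{1,l\}$,

$$\bar I(u_1;u_l|u_S,y)=\log\frac{\Lambda_l(S,t+\varepsilon)}{\Lambda_l(S\cup\{1\},t)}. \tag{11}$$

**Lemma 6.1.** *Let $\kappa_l=q\varepsilon/(1+qa_l)$. For all $t\in[0,1]$ and $S\subseteq[L]\setminus\{1,l\}$, the right side of (11) is at least $\kappa_l(1-6\varepsilon+|t-a_l|)$.*

*Proof.* See Appendix B. ∎

We choose $\rho_1=0$ and

$$2\rho_l=\log\gamma_l+\log(1+q\varepsilon)-\kappa_l(1-6\varepsilon)\quad(l\ge2),\qquad\frac1{d_0}=(1+p_L)\exp\frac{(M-k)q\varepsilon}{8M}. \tag{12}$$

**Admissibility.** Fix any $k$ auxiliary variables, and put

$$\Delta_l=\min_{0\le j\le k}|t(y_j)-a_l|,\qquad\delta_l=\kappa_l(1-6\varepsilon+\Delta_l)\ge0 .$$

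Lemmas 4.2 and 6.1 give condition (b) of Lemma 4.1. Substituting in (9) gives

$$c(T)=\begin{cases}\log D_T(0)+\sum_{l\in T\setminus\{1\}}(\log\gamma_l+\kappa_l\Delta_l),&1\in T,\\[2pt]\log D_T(\varepsilon)+\sum_{l\in T}\big(\log\gamma_l-\kappa_l(1-6\varepsilon)\big),&1\notin T.\end{cases}$$

Suppose $1\in T$. Then $D_T(0)$ is the product, over $l\in T\setminus\{1\}$, of the factors $\Lambda_l(T\cap[l-1],0)\ge\Lambda_l([l-1],0)=1/\gamma_l$. Hence $c(T)\ge0$.

Suppose $1\notin T$, and let $l\ge2$ lie outside $T$. By (10), $\Lambda_l(T,\varepsilon)\ge\Lambda_l(T,0)\ge1-q/9$. Since $p_{l-1}\ge1$, we also have $1/\gamma_l\le1-q/4$. Thus

$$c(T\cup\{l\})-c(T)\ge\log\frac{1-q/9}{1-q/4}-q\varepsilon\ge q\Big(\frac5{36}-\varepsilon\Big)>0 .$$

This proves condition (a). It also shows that $2\rho_l=c(\{l\})>0$ for $l\ge2$.

Each $t(y_j)$ with $j\ge1$ is at distance less than $1/(4M)$ from at most one of $a_2,\dots,a_L$. The number $t(y_0)=1$ is that close to none of them. Since $\kappa_l\ge q\varepsilon/2$,

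$$c([L])=\sum_{l\ge2}\kappa_l\Delta_l\ge\frac{(M-k)q\varepsilon}{8M}.$$

As $\mathrm{snr}([L])=p_L$, Lemma 4.1 shows that $R\in\mathcal R_k$.

**The true central distortion.** Put $\sigma=6q\varepsilon^2$. By (12) and $1+q\varepsilon+qa_l\le(1+qa_l)e^{\kappa_l}$,

$$\phi_l(a_l)=\gamma_l(1+q\varepsilon+qa_l)e^{-\kappa_l(1-6\varepsilon)}\le e^\sigma\gamma_l(1+qa_l),\qquad l\ge2.$$

By (2), $\gamma_l(1+qa_l)(1+p_{l-1}a_l)=1+p_la_l$.

Now run (6) with the levels $a_l$, starting from $\pi_1=p_1=1$. If $\pi_{l-1}\le Zp_{l-1}$ with $Z\ge1$, the two preceding relations give

$$\pi_la_l\le e^\sigma Zp_la_l+e^\sigma-1 .$$

Since $p_la_l\ge1/2$, it follows that $\pi_l\le(3e^\sigma-2)Zp_l\le e^{3\sigma}Zp_l$. Hence $1+B(a)\le e^{3M\sigma}(1+p_L)$.

By Lemma 3.1, every central distortion $d^*$ achievable at rates $R$ satisfies

$$\log\frac{d^*}{d_0}\ge\frac{(M-k)q\varepsilon}{8M}-18Mq\varepsilon^2=\frac{(M-k)^2}{46080\,M^4}.$$

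This is at least the exponent in the theorem. ∎

## VII. Conclusion

The $L-1$ auxiliary variables of Zhang, Kleijn and Østergaard are necessary for every converse covered by Definition 2.2. Neither non-Gaussian variables nor new extremal inequalities for a single group of descriptions can replace one of them. Since $N$ is arbitrary, variables that act on blocks of a scalar source cannot do so either. If an approximation is enough and the distortion matrices are proportional to the source covariance, the number of variables need not grow with $L$, and the optimal worst-case loss is of order $k^{-2}$.

We have not proved an analogue of Theorem 2.4 for general distortion matrices, and we have not optimized the constants. Whether non-Shannon inequalities among several groups of descriptions can reduce the number of variables also remains open.

## Appendix A: A Random Binning Lemma

We use the notation of the proof of Lemma 4.1. The argument is a standard collision estimate for random binning; compare [15].

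**Lemma A.1.** *Let $S\in\mathcal L$, let $\nu_0,\dots,\nu_L$ be real numbers, and put*

$$\Xi(y)=\min_{T\in\mathcal L,\ T\supseteq S}\Big(\bar h(u_T|y)+\sum_{l\in T}\nu_l\Big).$$

*Then $\big((1+\mathrm{snr}(S))^{-1},\ \Xi(y_0)-\Xi(x),\dots,\Xi(y_k)-\Xi(x)\big)\in\Gamma(\mathcal Y)$.*

*Proof.* Throughout, $y$ ranges over $x,y_0,\dots,y_k$. Let $\hat u_l$ be finite quantizations of $u_l$, along refining partitions that generate the Borel sets. Then $H(\hat u_l)\to\infty$ and $\mathrm{Cov}[x|\hat u_S]\to\mathrm{Cov}[x|u_S]$. Moreover

$$\sum_{l\in T}H(\hat u_l)-H(\hat u_T|y)\longrightarrow\sum_{l\in T}h(u_l)-h(u_T|y)<\infty,$$

because each side is the divergence of a joint law from the product of its marginals.

For fine quantizers, $\mu_l=H(\hat u_l)-h(u_l)-N\nu_l/2$ is positive. Put $\mu(T^c)=\sum_{l\in\top\setminus T}\mu_l$. Then

$$G(y):=\min_{T\in\mathcal L,\ T\supseteq S}\big(H(\hat u_T|y)+\mu(T^c)\big)=\frac N2\Xi(y)+\sum_{l\in\top}\mu_l+o(1). \tag{13}$$

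Fix the quantizers. Let $V$ consist of $\hat u_S^n$ and one bin index for each $l\in\top\setminus S$, taking $\lceil e^{n\mu_l}\rceil$ values. For $l\ge1$ the index is a function of $\hat u_l^n$. For $l=0$ it is a function of all of $\hat u_\top^n$.

For every binning, $H(V|y^n)\le nG(y)+O(1)$, since $V$ is determined by $\hat u_T^n$ and the indices outside $T$.

Now draw the binning functions uniformly and independently, and fix a value $w$ of $\hat u_\top^n$. To each value $w'\ne w$, assign the set $T\subseteq[L]$ of indices on which $w'$ and $w$ agree. To $w$ itself, assign $\top$. The probability that $V(w')=V(w)$ is zero unless $T\supseteq S$, and is at most $e^{-n\mu(T^c)}$. Averaging over the binning therefore gives

$$\mathbb E_{\rm bin}\Pr[V=V(w)\,|\,y^n]\le\sum_{T\in\mathcal L,\ T\supseteq S}\Pr[\hat u_T^n=w_T\,|\,y^n]\,e^{-n\mu(T^c)} .$$

By Jensen's inequality and the law of large numbers in $L^1$,

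$$\mathbb E_{\rm bin}H(V|y^n)\ge\mathbb E\min_{T\in\mathcal L,\ T\supseteq S}\big(-\log P(\hat u_T^n|y^n)+n\mu(T^c)\big)-\log|\mathcal L|=nG(y)-o(n).$$

The deficits from the upper bound are nonnegative and have mean $o(n)$. So a single binning gives $H(V|y^n)=nG(y)+o(n)$ for all $k+2$ choices of $y$.

Finally, $I(x^n;V|y_j^n)=H(V|y_j^n)-H(V|x^n)$, and $V$ contains $\hat u_S^n$. Let $n\to\infty$, then refine the quantizers and use (13). ∎

## Appendix B: Proof of Lemma 6.1

Fix $l$ and $S$, and for now let $t\in[0,1+\varepsilon]$. Recall that $qM=1/10$ and $1/2\le a_i<1$.

**Step 1 (removing the later descriptions).** Put

$$\tau_i(v)=v-\frac{q(v-a_i)^2}{1+qv}.$$

Since $D_T$ is affine, (1) reads $D_{T\cup\{i\}}(v)=(1+qv)D_T(\tau_i(v))$ for $i\ge2$ and $i>\max T$.

Starting from $t$, apply the maps $\tau_i$ for $i\in S$, $i>l$, in decreasing order of $i$. Let $v_i$ be the input of $\tau_i$, and let $v$ be the final output. Put

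$$s_i=\frac{q(v_i-a_i)^2}{1+qv_i},\qquad s=\sum_is_i=t-v,\qquad\zeta=v-a_l .$$

If $v_i\in[-1/5,1+\varepsilon]$, then $0\le s_i\le2q$. By induction, all iterates lie in this interval. The factors $1+qv_i$ cancel in the ratio that defines $\Lambda_l$, so

$$\Lambda_l(S,t)=1+qv-q\zeta^2\frac{p}{1+pv},\qquad p=p(S\cap[l-1])\le\tfrac19. \tag{14}$$

The same formula, with the same $v$, holds for $S\cup\{1\}$ with some $p^+\ge1$ in place of $p$. Here $1+p^+v>0$, because $D_{S\cup\{1\}}(t)>0$.

**Step 2 (effect of the common noise).** We have $\tau_i'(v_i)=(1+qa_i)^2/(1+qv_i)^2$. Differentiating (14) gives

$$\frac{d}{dt}\log\Lambda_l(S,t)=\frac{q\,e^{J}}{1+qa_l},\qquad J=\log\frac{1+qa_l}{\Lambda_l(S,t)}+2\log\frac{1+pa_l}{1+pv}+2\sum_i\log\frac{1+qa_i}{1+qv_i}.$$

We bound the terms of $J$ using $\log(A/B)\ge(A-B)/A$. Since $\Lambda_l(S,t)\le1+qv$, the first term is at least $-|\zeta|/10$. The second is at least $-2|\zeta|/9$. Term $i$ of the sum is at least $2q(a_i-v_i)/(1+qa_i)$, and there are two cases.

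- If $v_i\le a_i$, this is at least $s_i$, because $a_i-v_i\le6/5$ and $q\le1/10$.
- If $v_i>a_i$, it is at least $s_i-3q(v_i-a_i)$, because $v_i-a_i\le1$.

In the second case,

$$\tau_i(v_i)-a_i=(v_i-a_i)\frac{1+qa_i}{1+qv_i}\ge e^{-q}(v_i-a_i).$$

The levels decrease along the iteration, so every later input also exceeds its level, and $\zeta\ge e^{-qM}(v_i-a_i)$. The corrections $3q(v_i-a_i)$ therefore total at most $0.3e^{0.1}|\zeta|$. Altogether $J\ge s-|\zeta|$, and so $e^J\ge1+s-|\zeta|$.

Also $0\le dv/dt\le e^{4qM}<2$. Hence $s-|\zeta|$ changes by at most $3\varepsilon$ over an interval of length $\varepsilon$. For $t\in[0,1]$, integration gives

$$\log\frac{\Lambda_l(S,t+\varepsilon)}{\Lambda_l(S,t)}\ge\kappa_l\,(1+s-|\zeta|-3\varepsilon), \tag{15}$$

where $s$ and $\zeta$ are evaluated at $t$.

**Step 3 (effect of description 1).** For $t\le1$ we have $v\le1$. Hence $p^+/(1+p^+v)\ge1/2$, while $p/(1+pv)\le5/44$ and $\Lambda_l(S,t)\le11/10$. By (14),

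$$\log\frac{\Lambda_l(S,t)}{\Lambda_l(S\cup\{1\},t)}\ge\frac{q\zeta^2}3\ge\kappa_l\frac{\zeta^2}{3\varepsilon}\ge\kappa_l\,(2|\zeta|-3\varepsilon). \tag{16}$$

Adding (15) and (16) and using $s+|\zeta|\ge|t-a_l|$ proves the lemma. ∎
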